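# ON THE NUMBER OF SUBPROBLEMS NEEDED FOR THE EXACT SOLUTION OF A LINEAR PROGRAM OF BLOCK STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program has $m$ linking constraints and a nonempty bounded block with at most $n$ variables, $n\ge m$. Its coefficients are arbitrary real numbers, unknown to a coordinating centre. The centre can only announce prices and receive the profit and residual of an optimal vertex of the block. We prove that $O(mn^3/\log(m+1))$ such calls suffice to solve the program exactly. We also prove that $\Omega(n^3)$ calls are necessary, even for randomized methods, so for fixed $m$ the true order is $n^3$. Only calls are counted: the centre computes exactly with real numbers, and its own work is not polynomial. If the objective may contain one concave quadratic term, no deterministic method has a bound independent of the data.

**1.** We study the problem

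$$(C,X)\to\max, \tag{1}$$
$$AX=B, \tag{2}$$
$$A^{(1)}X=B^{(1)}, \tag{3}$$
$$X\ge 0, \tag{4}$$

with real coefficients, $m\ge1$ linking conditions (2) and at most $n$ variables, $n\ge m$. The set $G$ defined by (3), (4) is assumed throughout to be nonempty and bounded. Put

$$v(X)=\big((C,X),\,B-AX\big)\in\mathbb R^{m+1},\qquad P=v(G),\qquad f(\Lambda)=\max_{v\in P}\big((1,\Lambda),v\big).$$

Gol'shtein [1] treats the reduction of (1)–(4) to a series of problems over $G$ as the minimization of $f$. He gives conditions under which the resulting methods are finite, as is the decomposition method [2]. We ask how long the series has to be.

A *price* is a vector $\pi=(\pi_0,\Lambda)$ with $\pi_0\in\{0,1\}$ and $\Lambda\in\mathbb R^m$. Prices with $\pi_0=0$ are those of the first phase of the decomposition method. In one *call* the centre names a price and receives the *reply* $v(X)$, where $X$ is some vertex of $G$ maximizing $(\pi,v(X))$. Thus it receives one column of the master problem. It sees neither $X$ nor the coefficients.

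To *solve* the problem means to produce one of the following:

- weights for the replies such that the corresponding convex combination of plans is optimal, together with a minimizer of $f$;
- a vector $\Lambda$ with $(\Lambda,B-AX)<0$ on $G$, which proves infeasibility.

The decomposition method makes at most one call per vertex of $G$, apart from the last. But $f$ can have exponentially many pieces even for $m=1$ [3]. The known polynomial bounds on the number of calls involve the encoding length of the polytope [4, 5] or a condition number [6]. Parametric search [7, 8] is independent of the data, but it follows the comparisons made inside the subproblem algorithm and has $m$ in the exponent. The strongly polynomial algorithms recently announced for explicit linear programs (see [9] and its references) read the whole matrix. We know of no earlier bound on the number of calls that is polynomial in $m$ and $n$ alone.

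In items 2–4 we construct a method with such a bound. In items 5–7 we show that its dependence on $n$ cannot be improved. The theorems are collected in item 8. Everywhere only calls are counted, and the centre's exact real computations between calls are unrestricted.

**2.** Suppose for now that $n$ is known. Delete dependent rows of (3), then add variables fixed at zero and zero rows, so that $A^{(1)}$ becomes an $n\times n$ matrix. The data form a point $\theta\in\mathbb R^D$, where

$$D=(n+m+1)(n+1)-1\le5n^2.$$

Denote the actual data by $\theta^*$.

Let $J$ run over the square submatrices of $A^{(1)}$, including the empty one. There are at most $4^n$ of them. Let $d_J(\theta)$ be the determinant of $J$. If $d_J\ne0$, let $X_J$ be the solution of the equations (3) in the rows of $J$ that vanishes outside the columns of $J$. By Cramer's rule,

$$v(X_J)=p_J(\theta)/d_J(\theta),$$

where the components of $p_J$ are polynomials of degree at most $n+1$.

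The *pattern* $\mathcal F(\theta)$ is the set of $J$ with $d_J\neq0$ and $X_J\in G$. The vertices of $G$ are exactly the points $X_J$, $J\in\mathcal F(\theta)$.

We use two known facts.

**(W)** If $N\ge D$, then $N$ real polynomials of degree at most $\delta$ on $\mathbb R^D$ take at most $(8e\delta N/D)^D$ sign vectors in $\{-,0,+\}^N$ ([10]; in this form, [11]).

**(B)** Let $V\subset\mathbb C^D$ be an irreducible variety, and let $g$ be a polynomial of degree at most $\delta$ that does not vanish identically on $V$. Then the irreducible components of $V\cap\{g=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $\delta\deg V$ (Bézout's inequality, see [12]).

The pattern is determined by the signs of $d_J$, of the components of $d_JX_J$, and of the components of $d_J(A^{(1)}X_J-B^{(1)})$. These are at most $(2n+1)4^n$ polynomials of degree at most $n+1$. By (W), there are $e^{O(nD)}$ patterns.

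A *hypothesis* is a pair $h=(\mathcal F,V)$ consisting of a pattern and an irreducible variety $V\subset\mathbb C^D$. It is *true* if $\mathcal F=\mathcal F(\theta^*)$ and $\theta^*\in V$. Its *weight* is

$$w(h)=Q^{\dim V}\deg V\ \ge 1,\qquad Q=8(m+2)(n+1)4^n.$$

Let $S_h$ be the set of $v\in\mathbb R^{m+1}$ such that, for some $J\in\mathcal F$,

$$d_J\not\equiv0\ \text{ on }V,\qquad p_J-v\,d_J\equiv0\ \text{ on }V.$$

Each $J$ contributes at most one point, so $S_h$ is finite. It consists of the replies that the hypothesis determines completely. If $h$ is true, then $d_J(\theta^*)\ne0$ for all $J\in\mathcal F$, and hence $S_h\subset P$.

The *prediction* of $h$ at a price $\pi$ is

$$\sigma_h(\pi)=\max_{v\in S_h}(\pi,v),$$

which is $-\infty$ if $S_h$ is empty. We say that $h$ *survives* a call with price $\pi$ and reply $v$ if $v\in S_h$ and $\sigma_h(\pi)=(\pi,v)$.

The *successors* of $h$ with respect to $v$ are defined as follows. For each $J\in\mathcal F$ with $p_J-v\,d_J\not\equiv0$ on $V$, choose one component $g$ of this vector that does not vanish identically on $V$. Take all pairs $(\mathcal F,V')$, where $V'$ is an irreducible component of $V\cap\{g=0\}$.

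**Lemma 1.** *The successors of $h$ have total weight at most $w(h)/(8(m+2))$. If a true hypothesis does not survive a call, then one of its successors with respect to the reply is true.*

**Proof.** By (B), the total weight of the successors is at most $4^n(n+1)Q^{\dim V-1}\deg V$. This is the first assertion.

Let $h$ be true and let $v$ be the reply. If $v\in S_h$, then $h$ survives, because $S_h\subset P$ and $v$ is optimal on $P$. So suppose $v\notin S_h$. We have $v=p_J(\theta^*)/d_J(\theta^*)$ for some $J\in\mathcal F$. Since $d_J\not\equiv0$ on $V$ and $v\notin S_h$, the vector $p_J-v\,d_J$ does not vanish identically on $V$. All its components vanish at $\theta^*$. Hence one of the varieties $V'$ obtained from $J$ contains $\theta^*$. ∎

**3.** Take a finite nonempty list of hypotheses of total weight $W$. A *majority* is a part of the list of weight greater than $W/2$. Any two majorities intersect. Let $S$ be the union of the sets $S_h$. Call a price $\pi=(1,\Lambda)$ *regular* if the numbers $(\pi,v)$, $v\in S$, are distinct. The corresponding $\Lambda$ are dense in $\mathbb R^m$.

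Suppose that at every price $\pi$ some majority predicts one and the same real number $\hat\sigma(\pi)$. If $\pi$ is regular, then $\hat\sigma(\pi)=(\pi,u(\pi))$ for a unique $u(\pi)\in S$. This point belongs to $S_h$ for every $h$ in that majority. Let $\hat S$ be the set of all the points $u(\pi)$. The next lemma says that the majority's predictions all come from a single polytope.

**Lemma 2.** *Under this supposition, $\hat\sigma(\pi)=\max_{u\in\hat S}(\pi,u)$ for every price $\pi$.*

**Proof.** Let $\pi'$ be regular, and let $h$ belong to the majorities of both $\pi$ and $\pi'$. Then $u(\pi')\in S_h$, so

$$\hat\sigma(\pi)=\sigma_h(\pi)\ge(\pi,u(\pi')).$$

Now choose $\pi'$ with a positive multiple so close to $\pi$ that, for $u,v\in S$, the inequality $(\pi,v)>(\pi,u)$ implies $(\pi',v)>(\pi',u)$. This is possible also when $\pi_0=0$. The point $u(\pi')$ maximizes $\pi'$ on $S_h$, and therefore maximizes $\pi$ on $S_h$. For this $\pi'$ equality holds. ∎

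**4.** We now describe the method. Testing a certificate for the opinion of a majority, and ordering the tests greedily, are devices from the exact learning of finite classes [13, 14]. Lemma 1 makes them applicable to a continuum of problems, and Lemma 2 supplies certificates of length at most $m+2$.

The initial list consists of the pairs $(\mathcal F,\mathbb C^D)$ for all patterns $\mathcal F$. It contains a true hypothesis, and its weight $W_0$ satisfies

$$\ln W_0=O(nD)=O(n^3). \tag{5}$$

An iteration starts from a list of weight $W$ and falls into one of two cases.

*Case (a): at some price no real number is predicted by a majority.* Make one call at this price. The hypotheses that survive it weigh at most $W/2$.

*Case (b): the supposition of item 3 holds.* Write $u=(u_0,u')$ and solve the master problem

$$\sum_{u\in\hat S}\mu_uu_0\to\max,\qquad \sum_{u\in\hat S}\mu_uu'=0,\qquad\sum_{u\in\hat S}\mu_u=1,\qquad\mu\ge0. \tag{6}$$

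From it we form a collection of *tests*.

If (6) is infeasible, separation and Lemma 2 give a price $\pi=(0,\Lambda)$ with $\hat\sigma(\pi)<0$. This is the only test. It *passes* if the reply $v$ satisfies $(\pi,v)=\hat\sigma(\pi)$. In that event $\Lambda$ proves that (1)–(4) is infeasible.

If (6) is feasible, take an optimal $\mu$ with at most $m+1$ positive components. By duality and Lemma 2, there is a price $\pi^*=(1,\Lambda^*)$ with $\hat\sigma(\pi^*)=\sum\mu_uu_0$. The tests are:

- the price $\pi^*$, which passes if $(\pi^*,v)=\hat\sigma(\pi^*)$;
- for each $u$ with $\mu_u>0$, a regular price $\pi$ with $u(\pi)=u$, which passes if $v=u$.

Suppose that all these tests pass. Then the plans behind the replies $u$, combined with the weights $\mu_u$, give a point of $G$ that satisfies (2) and has profit $f(\Lambda^*)$. By weak duality, the problem is solved.

It remains to fix the order of the tests. Say that $h$ *dissents* at $\pi$ if $\sigma_h(\pi)\ne\hat\sigma(\pi)$. Choose each successive test so as to maximize the weight of the hypotheses that dissent at it and at no earlier test. These weights $w_1\ge w_2\ge\dots$ belong to disjoint parts of the list, and each is less than $W/2$. Hence

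$$w_i\le W/\max(2,i).$$

Perform the tests in this order and stop at the first failure, say at test $i$. A hypothesis that survives all $i$ calls dissents at none of the first $i-1$ tests. At test $i$ there are two possibilities.

- If $(\pi,v)\ne\hat\sigma(\pi)$, every survivor dissents there.
- If $(\pi,v)=\hat\sigma(\pi)$ but $v\ne u(\pi)$, then $v\notin S$ by regularity, and there are no survivors.

So the survivors weigh at most $w_i$.

In both cases (a) and (b), an iteration that does not solve the problem ends as follows. Keep the survivors. Replace every other hypothesis by its successors with respect to the reply to one call that it did not survive. By Lemma 1, the new list again contains a true hypothesis.

Suppose such an iteration made $i$ calls, and put $r=\max(2,i)\le m+2$. The new weight $W'$ satisfies

$$W'\le\frac Wr+\frac{W}{8(m+2)}\le\frac{9W}{8r}\le Wr^{-4/5}.$$

Since $r/\ln r\le\frac85(m+2)/\ln(m+2)$, it follows that

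$$i\le\frac{2(m+2)}{\ln(m+2)}\,\ln\frac W{W'}.$$

A nonempty list weighs at least 1. Summing over all iterations except the last, we find that the method stops after at most

$$m+2+\frac{2(m+2)}{\ln(m+2)}\,\ln W_0 \tag{7}$$

calls.

**5.** We turn to the lower bound, with $m=1$. Let $q=2^s$, $s\ge1$, and $K=2q^3$. Let $\varepsilon>0$ be small. For $b\in\{0,1\}^K$ and $0\le k<K$ put

$$c_k=2\sum_{i\le k}b_i\varepsilon^i,\qquad \ell_k(\lambda)=\varepsilon^k(\lambda-c_k-\varepsilon^k),$$

$$F=\max(0,\ell_0,\dots,\ell_{K-1}),\qquad f_b(\lambda)=F(\lambda)-\varepsilon^K\lambda.$$

In the variable $t=\lambda-c_{K-1}$ we have

$$\ell_k=\varepsilon^k(t-\varepsilon^k\rho_k),\qquad \rho_k=1-2\sum_{i>k}b_i\varepsilon^{i-k}\in[\tfrac12,1].$$

The lines $\ell_j$ and $\ell_{j+1}$ meet at a point $(t_j,F_j)$ with

$$t_j=\varepsilon^j(1+O(\varepsilon)),\qquad F_j=\varepsilon^{2j+1}(1+O(\varepsilon)), \tag{8}$$

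where the constants are absolute. Thus $t_0>\dots>t_{K-2}>\varepsilon^{K-1}$, and each of the $K+1$ lines is a piece of $F$. The function $f_b$ is minimal at $t=\varepsilon^{K-1}$. Its minimum $-\varepsilon^K(c_{K-1}+\varepsilon^{K-1})$ determines $b$.

Let a call at the price $(1,\lambda)$ be answered by the intercept and slope of the steepest piece of $f_b$ active at $\lambda$. Treat the prices $(0,\lambda)$ as $\lambda=+\infty$ if $\lambda>0$, and as $\lambda=-\infty$ otherwise. The following is the usual bisection argument of [15].

**Lemma 3.** *Let $b$ be uniformly random. A method that makes at most $K/20$ calls, even a randomized one, names $\min f_b$ with probability less than $1/2$.*

**Proof.** We disclose the bits to the method in order. Suppose $b_0,\dots,b_{k-1}$ have been disclosed and $\lambda$ is asked. Put $c_{-1}=0$.

- If $\lambda\le c_{k-1}+2\varepsilon^k$ and $b_k=1$, then $t\le0$, and the zero piece of $F$ is the only active one.
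- If $\lambda>c_{k-1}+2\varepsilon^k$ and $b_k=0$, then $\ell_k(\lambda)>\frac12\varepsilon^k(\lambda-c_k)>\ell_i(\lambda)$ for all $i>k$.

So for one of the two values of $b_k$, the reply depends only on $b_0,\dots,b_k$. Disclose bits until such a value occurs or none remain. A call then discloses at most two bits on average, and the undisclosed bits stay uniform.

By Markov's inequality, more than $K/2$ bits are disclosed with probability at most $1/5$. The probability of success is therefore at most $1/5+2^{-K/2}<1/2$. ∎

**6.** The main step is to obtain $f_b$, which carries $2q^3$ arbitrary bits, from a block with only $O(q)$ variables. Following Yannakakis [16], we do this by factoring a matrix of slacks.

For real matrices, write $U\succeq U'$ *at cost* $r$ if $U-U'$ is a sum of at most $r$ products of a nonnegative function of the row and a nonnegative function of the column. Costs add when relations are added or chained. They do not increase on multiplication by a nonnegative function of the row or of the column. We shall often use the following observation.

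$(*)$ A nonnegative matrix that depends on the column (or on the row) only through a quantity taking $r$ values is $\succeq0$ at cost $r$.

For an integer $0\le y<q^3$, let $y_1,y_2,y_3$ be its digits in base $q$ and $\beta_1,\dots,\beta_{3s}$ its binary digits, most significant first. Its Gray code has the bits $g_i=\beta_{i-1}\oplus\beta_i$, where $\beta_0=0$. Let $H(x,y)$ be the number of places in which the Gray codes of $x$ and $y$ differ. Here $x$ indexes rows and $y$ indexes columns.

**Lemma 4.** *Let*

$$z(y)=1+\sum_{l=0}^{2q}\kappa_l(y_3)\,\zeta_l(y_1,y_2),$$

*where $|\kappa_l|\le2$, $\zeta_l\in\{0,1\}$ for $l<2q$, and $\zeta_{2q}\in[0,1]$. Then $\Gamma H(x,y)\succeq z(x)-z(y)$ at cost $O(q)$, where $\Gamma$ depends only on $q$.*

The proof stores $2q$ bits in one number, as in the bit-extraction constructions for neural networks [17]. Sharing the terms of a factorization among many arcs of a polygon is an idea found in [18, 19].

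**Proof.** Let $e_l$ be the indicator of $x_l\ne y_l$, and put $e_0=0$. By $(*)$, $e_l\succeq0$ at cost $q$. Hence a coefficient of $e_l$ that depends on the row can be raised to any larger constant at cost $q$.

(i) Let $H_l$ count the differences in the $l$-th group of $s$ code bits. Let $\chi_l$ indicate that $x_l$ and $y_l$ have different parities, with $\chi_0=0$. The digit $y_l$ is determined by the $l$-th group and the parity of $y_{l-1}$. So the matrices

$$H_l+\chi_{l-1}-e_l\qquad\text{and}\qquad e_{l-1}-\chi_{l-1}$$

are nonnegative. By $(*)$, $H_l+e_{l-1}\succeq e_l$ at cost $3q$. Since also $H_l\succeq0$ at cost $q$, we obtain

$$3H\succeq e_1+e_2+e_3\quad\text{at cost }O(q).$$

(ii) For any table $T$ with values in $[0,M]$ and for either sign,

$$M(e_1+e_2)\pm\big(T(y_1,y_2)-T(x_1,x_2)\big)\succeq0\quad\text{at cost }2q. \tag{9}$$

Indeed, the left side is the sum of the nonnegative matrices

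$$Me_1\pm\big(T(y_1,x_2)-T(x_1,x_2)\big),\qquad Me_2\pm\big(T(y_1,y_2)-T(y_1,x_2)\big).$$

The first depends on the column only through $y_1$. The second depends on the row only through $x_2$.

(iii) Write $\zeta_l$ for $\zeta_l(y_1,y_2)$ and put $Z_l=\sum_{i<l}4^i\zeta_i\le4^l/3$ and $Z=Z_{2q}$. Primes denote the same quantities for $x$. We have

$$(Z-Z')^2=(Z^2-Z'^2)-2Z'(Z-Z').$$

Apply (9) to the tables $Z^2$ and $Z$, and multiply the second relation by $2Z'$. This gives $\Gamma_1(e_1+e_2)\succeq(Z-Z')^2$ at cost $O(q)$, with $\Gamma_1$ depending only on $q$.

Next consider the difference $(Z_{l+1}-Z'_{l+1})^2-(Z_l-Z_l')^2$. It vanishes when $\zeta_l=\zeta_l'$. When $\zeta_l=1$ and $\zeta'_l=0$, it equals

$$\tfrac13+2\cdot4^lZ_l+\big(16^l-2\cdot4^lZ'_l-\tfrac13\big).$$

The second term is a nonnegative function of the column, and the third is a nonnegative function of the row. The opposite case is symmetric. So the difference is $\succeq\frac13|\zeta_l-\zeta_l'|$ at cost 4. Summing over $l$, we get

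$$3\Gamma_1(e_1+e_2)\succeq\sum_{l<2q}|\zeta_l-\zeta'_l|\quad\text{at cost }O(q). \tag{10}$$

(iv) Finally,

$$z(y)-z(x)=\sum_l\big(\kappa_l(y_3)-\kappa_l(x_3)\big)\zeta_l+\sum_l\kappa_l(x_3)(\zeta_l-\zeta_l').$$

We treat its parts separately.

- The first sum plus $4(2q+1)e_3$ is nonnegative and depends on the row only through $x_3$. It costs $q$.
- For $l<2q$, the matrix $2|\zeta_l-\zeta'_l|+\kappa_l(x_3)(\zeta_l-\zeta'_l)$ is nonnegative and depends on the column only through $\zeta_l$. It costs 2.
- The term $l=2q$ of the second sum plus $2(e_1+e_2)$ costs $O(q)$. To see this, multiply the two relations (9) by the positive and negative parts of $\kappa_{2q}(x_3)$.

Adding these relations and using (10) and (i) proves the lemma. ∎

**7.** We can now construct the block.

**Lemma 5.** *If $\varepsilon$ is sufficiently small in terms of $q$, then for every $b$ there is a problem (1)–(4) with $m=1$, nonempty bounded $G$ and $O(q)$ variables for which $f=f_b$. The answers of item 5 are legitimate replies for this problem.*

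**Proof.** We first show that

$$U(j,k)=F_j-\varepsilon^k(t_j-\varepsilon^k\rho_k)\succeq0\quad\text{at cost }O(q), \tag{11}$$

where $0\le j\le K-2$ and $0\le k<K$.

It suffices to treat the columns $k=2y+\nu$, $0\le y<q^3$, separately for $\nu=0$ and $\nu=1$. For the row $j$, define $x$ by $2x+\nu\in\{j,j+1\}$. Then $U=0$ when $y=x$. Dividing $U$ by $\varepsilon^kt_j$, we obtain $E-1$, where

$$E=\xi_1\eta_1\varepsilon^{2(x-y)}+\xi_2\eta_2\varepsilon^{2(y-x)},$$

$$\xi_1=\varepsilon^{-2x-\nu}F_j/t_j,\qquad\xi_2=\varepsilon^{2x+\nu}/t_j,\qquad\eta_1=1,\qquad\eta_2=\rho_k.$$

By (8), $\xi_1,\xi_2\in[\varepsilon/2,2]$. Also $\eta_1,\eta_2\in[1/2,1]$.

We now use the folding known for regular polygons [20, 21], with hyperbolic reflections in place of Euclidean ones. Take in turn $L=q^3/2,\ q^3/4,\dots,1$, so that currently $0\le x,y<2L$. If $x\ge L$, replace $x$ by $2L-1-x$ and exchange $\xi_1$ with $\xi_2$. If $y\ge L$, do the same to $y$ and $\eta$.

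Before this step $E=\alpha_1\gamma_1+\alpha_2\gamma_2$, where

$$\alpha_1=\xi_1\varepsilon^{2x-2L+1},\quad\alpha_2=\xi_2\varepsilon^{2L-1-2x},\quad\gamma_1=\eta_1\varepsilon^{2L-1-2y},\quad\gamma_2=\eta_2\varepsilon^{2y-2L+1}.$$

Folding the row exchanges $\alpha_1$ and $\alpha_2$. Folding the column exchanges $\gamma_1$ and $\gamma_2$. If both or neither are folded, $E$ does not change. Otherwise $E$ decreases by $(\alpha_1-\alpha_2)(\gamma_1-\gamma_2)$.

For $x<L\le y$ and $\varepsilon\le1/8$ we have

$$\alpha_1-\alpha_2\ge\frac14,\qquad\gamma_1-\gamma_2\ge\frac1{4\varepsilon}.$$

For $y<L\le x$ the same holds with the subscripts exchanged. By the identity $\alpha\gamma-\alpha_0\gamma_0=(\alpha-\alpha_0)\gamma+\alpha_0(\gamma-\gamma_0)$, the decrease is therefore $\succeq1/(16\varepsilon)$ times the indicator that exactly one side is folded, at cost 4.

A fold complements the remaining binary digits. By induction, after step $i$ they are complemented exactly when $\beta_i=1$. So step $i$ folds $y$ exactly when $g_i=1$, and the total number of folds has the parity of $y$.

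After the last step both indices are zero. Denote the final pairs by $\xi^*$ and $\eta^*(y)$, where $x,y$ again mean the original indices. Thus $\eta^*(y)$ is $(1,\rho_k)$ for even $y$ and $(\rho_k,1)$ for odd $y$. Taking $y=x$ gives $(\xi^*,\eta^*(x))=1$. Consequently

$$E-1\succeq\frac{H(x,y)}{16\varepsilon}+\big(\xi^*,\ \eta^*(y)-\eta^*(x)\big)\quad\text{at cost }12s. \tag{12}$$

Both components of $\eta^*$ have the form required in Lemma 4. To see this, put $k_0=2q(qy_1+y_2)$, so that $k=k_0+2y_3+\nu$. Take

$$\zeta_l=b_{k_0+l}\quad(l<2q),\qquad\zeta_{2q}=\sum_{i\ge k_0+2q}b_i\,\varepsilon^{\,i+1-k_0-2q}.$$

Each coefficient $\kappa_l$ is then either zero or $-2$ times a nonnegative power of $\varepsilon$. It depends only on $y_3$, which also determines the parity of $y$.

By Lemma 4, at cost $O(q)$ the right side of (12) is

$$\succeq\Big(\frac1{16\varepsilon}-\Gamma\xi_1^*-\Gamma\xi_2^*\Big)H\succeq0,$$

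provided $\varepsilon\le1/(64\Gamma)$. This proves (11).

Now let $\mathcal V$ be the set of pairs (intercept, slope) of the pieces of $f_b$, and put $\sigma(\pi)=\max_{v\in\mathcal V}(\pi,v)$. Let $\Pi$ consist of the prices $(1,\lambda)$ at the breakpoints of $f_b$ and the prices $(0,\pm1)$. The nonnegative matrix $\sigma(\pi)-(\pi,v)$ is $U$ with three rows and one column added. Hence

$$\sigma(\pi)-(\pi,v)=(a_\pi,Y_v),\qquad\pi\in\Pi,\ v\in\mathcal V,$$

for some nonnegative vectors $a_\pi,Y_v$ of length $O(q)$. By appending one coordinate, equal to zero in every $a_\pi$, we can give all the $Y_v$ the same coordinate sum $M>0$.

Consider the following system in the unknowns $(v,X)$:

$$X\ge0,\qquad\sum_iX_i=M,\qquad(\pi,v)+(a_\pi,X)=\sigma(\pi)\quad(\pi\in\Pi).$$

Two of its equations express $v$ as an affine function of $X$. In view of $\sum X_i=M$, this function can be taken linear. It defines $C$ and $A$, with $B=0$. Substituting it into the system defines a nonempty bounded set $G$.

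The image $P$ of $G$ contains $\mathcal V$ and satisfies $(\pi,v)\le\sigma(\pi)$ for $\pi\in\Pi$. Every price is a nonnegative combination of two neighbouring prices of $\Pi$, and these have a common maximizer in $\mathcal V$. Hence $\max_P(\pi,v)=\sigma(\pi)$ for all prices, and $f=f_b$.

Each $v\in\mathcal V$ is the unique maximizer on $P$ at the prices inside its interval of linearity. So it is a vertex of $P$, and hence the image of a vertex of $G$. ∎

**8.** We collect the results. All implied constants are absolute.

**Theorem 1.** *There is a deterministic method which, knowing only $m$, solves every problem (1)–(4) with real coefficients, nonempty bounded $G$ and at most $n$ variables, $n\ge m$, in*

$$O\!\left(\frac{m\,n^3}{\log(m+1)}\right)$$

*calls, whichever optimal vertices are used for the replies. For a feasible problem, the optimal plan is a convex combination of at most $m+1$ of these vertices. No polynomial bound on the work between calls is asserted.*

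**Proof.** If $n$ is known, combine (5) and (7). Otherwise run the method with the guesses $m,2m,4m,\dots$ for $n$, passing to the next guess when the list becomes empty. The bound (7) holds for each run. A certificate obtained in item 4 is valid whatever the guess was. The first guess that is at least $n$ must produce one, and the bounds for the runs grow geometrically. ∎

If the dimensions are known, $A^{(1)}$ has at most $n$ rows, and only $D\ge1$ of the coefficients are unknown, the same proof replaces $n^3$ by $nD$. This covers a known block-diagonal or transportation structure.

**Theorem 2.** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le m\le n$. Suppose a deterministic or randomized method solves, with probability at least $1/2$, every problem (1)–(4) with nonempty bounded $G$ and at most $n$ variables. Then in the worst case it makes at least $cn^3$ calls. For fixed $m$, the optimal number of calls therefore has order exactly $n^3$.*

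**Proof.** Take the largest power of two $q$ for which the bound on the number of variables in Lemma 5 is at most $n$. Then $K=2q^3=\Omega(n^3)$. Add $m-1$ linking conditions $0=0$. The weights in a solution, together with the replies, determine the optimal value $\min f_b$. Now apply Lemma 3. ∎

Minimizing $f$ along a line, as in the long step $E_2$ of [1], is itself a problem with one linking condition. By Theorems 1 and 2 it takes $\Theta(n^3)$ calls in the worst case, although the line may cross exponentially many critical values.

Theorem 1 does not follow merely from the data having few real parameters. Linearity is essential.

**Theorem 3.** *Suppose the objective may contain a concave quadratic term, and a reply consists of the objective value and the residual at a maximizer of the priced subproblem. Then no deterministic method finds the optimal value in a bounded number of calls. This holds already for one linking condition, two bounded variables and one unknown parameter.*

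**Proof.** For $0<\tau<1$ put $a=\tau^2/(2+2\tau)<\tau$, and consider

$$-aX_1-\tau X_2-\tfrac12X_2^2\to\max,\qquad X_1+X_2-1=0,$$

$$0\le X_1\le1+\tau,\qquad0\le X_2\le1-\tau.$$

The residual is $X_1+X_2-1$. The optimal value is $-a$, which determines $\tau$.

At a price $(1,\lambda)$ with $\lambda<a$, the reply is $(0,-1)$. For $\lambda>\tau$ it is $(-u^2/2,\,u)$, where $u=\min(\lambda,1)$. Prices with $\pi_0=0$ are answered as $\lambda=\pm\infty$. None of these replies depends on $\tau$.

Given $T$, choose $2^{T+2}-1$ values of $\tau$ whose intervals $[a,\tau]$ are disjoint. A price lies in at most one of these intervals. Answer each call so as to retain the larger of the two groups of remaining intervals on either side of the price. After $T$ calls at least three values of $\tau$ remain consistent with all replies, and their optimal values differ. ∎

Two questions remain open here. The first is whether the factor $m/\log(m+1)$ in Theorem 1 is necessary. The second is whether a polynomial number of calls can be combined with polynomially many arithmetic operations at the centre, since the method of item 4 keeps an exponentially long list.

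## CITED LITERATURE

1. E. G. Gol'shtein, *On a general approach to the solution of linear programming problems of block structure*, Dokl. Akad. Nauk SSSR (1966).
2. G. B. Dantzig, P. Wolfe, *Operations Res.*, **8**, 101 (1960).
3. K. G. Murty, *Math. Programming*, **19**, 213 (1980).
4. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
5. A. Frank, É. Tardos, *Combinatorica*, **7**, 49 (1987).
6. D. Dadush, L. A. Végh, G. Zambelli, *On finding exact solutions of linear programs in the oracle model*, arXiv:2606.11820.
7. C. H. Norton, S. A. Plotkin, É. Tardos, *J. Algorithms*, **13**, 79 (1992).
8. J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel, *Block-structured integer and linear programming in strongly polynomial and near linear time*, arXiv:2002.07745.
9. *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390.
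10. H. E. Warren, *Trans. Amer. Math. Soc.*, **133**, 167 (1968).
11. P. W. Goldberg, M. R. Jerrum, *Machine Learning*, **18**, 131 (1995).
12. J. Heintz, *Theoret. Comput. Sci.*, **24**, 239 (1983).
13. T. Hegedűs, *Generalized teaching dimensions and the query complexity of learning*, Proc. COLT, 1995.
14. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, *J. ACM*, **43**, 840 (1996).
15. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. M. Yannakakis, *J. Comput. System Sci.*, **43**, 441 (1991).
17. P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, *J. Mach. Learn. Res.*, **20**, no. 63 (2019).
18. Ya. Shitov, *Sublinear extensions of polygons*, arXiv:1412.0728.
19. M. Kwan, L. Sauermann, Y. Zhao, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc., **375** (2022).
20. A. Ben-Tal, A. Nemirovski, *Math. Oper. Res.*, **26**, 193 (2001).
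21. S. Fiorini, T. Rothvoß, H. R. Tiwary, *Discrete Comput. Geom.*, **48**, 658 (2012).
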